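Claude

*Autonomous unpublished manuscript*

OBJECTIVES THAT GUARANTEE STRONG STATIONARITY FOR ALL PARAMETRIZATIONS OF A STRONGLY REGULAR EQUILIBRIUM

We fix a strongly regular variational inequality over a convex polyhedron and an objective defined on its states, and we let the controls enter in an arbitrary smooth way. We characterize the objectives for which local minimality always implies strong stationarity. They are also the objectives for which M-stationarity always implies strong stationarity. For almost every other objective gradient, strong stationarity is either impossible for all controls, or it fails at a local minimizer for some control Jacobian of corank one. If the critical cone is $\mathbb R^n_+$, the good gradients form a simplicial cone, which we compute from at most $n^2$ linear complementarity problems and polynomially many linear programs. For a strongly regular equilibrium with zero residual at the vertex of a nonpolyhedral convex cone, they form a set without interior.

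Keywords: mathematical programs with equilibrium constraints, S-stationary points, M-stationary points, strong regularity, P-matrices

Classification: 90C30, 90C33, 49J53

## 1. INTRODUCTION

A local minimizer of a *mathematical program with equilibrium constraints* (MPEC) is M(ordukhovich)-stationary under mild assumptions, but it need not be S(trongly)-stationary. For strongly regular variational inequalities, Henrion, Outrata and Surowiec [8] obtained S-stationarity in two ways. They either require the range of the control Jacobian to be large enough, or they check the signs of an M-multiplier a posteriori. Other qualification conditions of the first kind can be found in [2, 7, 16]. Without such conditions, exact first-order criteria involve multipliers for many branches (see, e.g., [19]). On the other hand, the objective can help. In the control of the obstacle problem, a target lying below the obstacle makes the reduced problem convex ([12]).

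In this paper we ask which objectives make S-stationarity a necessary optimality condition *however the controls enter*. We first show that this property is equivalent to the convexity of one scalar function, and to the implication from M- to S-stationarity for all controls (Theorem 3.1). For polyhedral constraint sets we then prove a dichotomy, valid for almost every objective gradient that admits S-multipliers at all: either no condition on the controls is needed, or the loss of a single control direction can destroy S-stationarity (Theorem 3.4). For strongly regular equilibria with zero residual at the vertex of a convex cone, an open set of good gradients forces the cone to be polyhedral (Theorem 3.7). Finally, we compute all good gradients for an arbitrary P-matrix (Theorem 4.1). This gives a polynomial-time test under linear independence and the strong second-order sufficient condition (Theorem 4.4).

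The closest earlier work lies in linear complementarity. Mangasarian [11] studied complementarity problems which can be solved by one linear program. Pang and Chandrasekaran [15] and Morris and Lawrence [14] showed that the transpose of a P-matrix has a so-called $n$-step vector exactly when the matrix is *hidden Minkowski*. In our terms, this is the case in which the critical cone is an orthant and the good gradients have an interior point. In that case their cone is known to be simplicial (cf. [3, 14]). Our test inequalities are modelled on the primitive relations of toric geometry ([1, 5]), which describe the convex piecewise linear functions on a fan provided a strictly convex one exists. Theorem 4.1 needs no such assumption. To our knowledge, this theorem, the characterization of S-stationarity and Theorems 3.4 and 3.7 are new.

We write $K^-$ for the negative polar of a cone $K$, $K^+:=-K^-$, and $\operatorname{lin}K:=K\cap(-K)$. The symbols $\widehat N$, $N$ and $\partial$ denote the Fréchet normal cone, the limiting normal cone and the limiting subdifferential ([13, 18]). Gradients of scalar functions are columns, the $e_i$ are the unit vectors, and $e_J:=\sum_{i\in J}e_i$.

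## 2. PROBLEM FORMULATION AND PRELIMINARIES

Let $F_0:\mathbb R^r\to\mathbb R^r$ and $f_0:\mathbb R^r\to\mathbb R$ be continuously differentiable. Throughout, $\bar w$ is a solution of
$$0\in F_0(w)+N_C(w)\tag{1}$$
at which (1) is *strongly regular* in the sense of [17]. We assume that either

- $C$ is a convex polyhedron and $K:=T_C(\bar w)\cap\{F_0(\bar w)\}^\perp$ is the critical cone, or
- $C=K$ is a closed convex cone, $\bar w=0$ and $F_0(0)=0$.

In both cases, $\operatorname{gph}N_C-(\bar w,-F_0(\bar w))$ coincides with $\operatorname{gph}N_K$ near the origin. In the first case this is the reduction lemma of [6].

A *parametrization* is a pair of continuously differentiable mappings $F,f$, defined near a point $(\bar x,\bar w)\in\mathbb R^s\times\mathbb R^r$, with $F(\bar x,\cdot)=F_0$ and $f(\bar x,\cdot)=f_0$. The number $s$ of controls is arbitrary. Each parametrization generates the MPEC
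$$\min_{x,w}\{f(x,w)\mid 0\in F(x,w)+N_C(w)\}.\tag{2}$$
Put
$$M:=\nabla F_0(\bar w),\quad g:=\nabla f_0(\bar w),\quad B:=\nabla_xF(\bar x,\bar w),\quad a:=\nabla_xf(\bar x,\bar w).$$
As in [8], the point $(\bar x,\bar w)$ is *S-stationary* if there is a multiplier $p$ with
$$B^Tp=a,\qquad (M^Tp-g,\,p)\in\widehat N_{\operatorname{gph}N_C}(\bar w,-F_0(\bar w)).$$
Replacing $\widehat N$ by $N$ defines *M-stationarity*.

We call $f_0$ *qualified* at $\bar w$ if $(\bar x,\bar w)$ is S-stationary for every parametrization for which it is a local solution to (2).

By strong regularity and positive homogeneity, the inclusion $\xi\in Mv+N_K(v)$ has a unique solution $v=\sigma(\xi)$ for every $\xi\in\mathbb R^r$. The mapping $\sigma$ is Lipschitz and positively homogeneous. Define
$$D:=K\times K^+,\qquad \Gamma:=\{(v,u)\in D\mid\langle v,u\rangle=0\},\qquad \pi(v,u):=Mv-u.$$
Then $\pi$ maps $\Gamma$ bijectively onto $\mathbb R^r$, with inverse $\xi\mapsto(\sigma(\xi),M\sigma(\xi)-\xi)$. We further set
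$$\theta_g(\xi):=\langle g,\sigma(\xi)\rangle,\qquad \Lambda(g):=\{p\in K\mid g-M^Tp\in K^+\},$$
and, for $p\in\mathbb R^r$,
$$c_p(v,u):=\langle g,v\rangle-\langle p,\pi(v,u)\rangle=\langle g-M^Tp,v\rangle+\langle p,u\rangle.$$
Since $\Gamma$ contains $K\times\{0\}$ and $\{0\}\times K^+$, we have
$$p\in\Lambda(g)\iff c_p\ge0\text{ on }D\iff c_p\ge 0\text{ on }\Gamma\iff\langle p,\cdot\rangle\le\theta_g.\tag{3}$$

**Proposition 2.1.**

1. If $(\bar x,\bar w)$ is a local solution to (2), then
$$\langle a,d\rangle+\theta_g(-Bd)\ge0\quad\forall\,d\in\mathbb R^s.\tag{4}$$
Conversely, every pair $(a,B)$ satisfying (4) belongs to a parametrization for which $(\bar x,\bar w)$ is a local solution.
2. The S-multipliers are the $p\in\Lambda(g)$ with $B^Tp=a$.
3. The M-multipliers are the $p\in\partial\theta_g(0)$ with $B^Tp=a$.

P r o o f. Let $\bar x=0$. By [17, Theorem 2.1], the constraint in (2) has a locally unique Lipschitz solution $w(x)$. The vector $v=w(x)-\bar w$ solves $\xi\in Mv+N_K(v)$ with $\xi=-Bx+o(\|x\|)$. Hence
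$$f_0(w(x))=f_0(\bar w)+\theta_g(-Bx)+o(\|x\|),$$
and local optimality yields (4).

Conversely, assume (4) and take $F(x,w):=F_0(w)+Bx$. Then $-a$ is a Fréchet subgradient of $f_0(w(\cdot))$ at $0$. By [18, Proposition 8.5], this function has a smooth local minorant $h$ with $h(0)=f_0(\bar w)$ and $\nabla h(0)=-a$. It suffices to put $f(x,w):=f_0(w)-h(x)+h(0)$.

Assertion 2 follows from $\widehat N_{\operatorname{gph}N_K}(0,0)=K^-\times K$.

The isomorphism $(\xi,v)\mapsto(v,\xi-Mv)$ maps $\operatorname{gph}\sigma$ onto $\operatorname{gph}N_K$. Therefore $(M^Tp-g,p)\in N_{\operatorname{gph}N_K}(0,0)$ if and only if $(p,-g)\in N_{\operatorname{gph}\sigma}(0,0)$. By the scalarization formula [13, Theorem 1.90], the latter means $p\in\partial\theta_g(0)$. □

## 3. CHARACTERIZING THE QUALIFIED OBJECTIVES

**Theorem 3.1 (qualified objectives).** The following statements are equivalent.

1. $f_0$ is qualified at $\bar w$.
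2. Local optimality of $(\bar x,\bar w)$ implies S-stationarity for all parametrizations with $s=1$.
3. M-stationarity of $(\bar x,\bar w)$ implies S-stationarity for all parametrizations.
4. $\theta_g$ is convex.
5. $\langle g,v-\sigma(Mv-u)\rangle\ge0$ for all $(v,u)\in D$.

If they hold, then every M-multiplier is an S-multiplier.

P r o o f. Assume 4. Then $\partial\theta_g(0)=\Lambda(g)$ by (3), which gives 3 and the last assertion. By the convex chain rule, (4) implies $a\in B^T\Lambda(g)$. Hence 1 holds, and 1 trivially implies 2.

Assume 2. The choice $(a,B)=(0,0)$ shows that $\Lambda(g)\neq\emptyset$, so $\theta_g(\xi)+\theta_g(-\xi)\ge0$ for all $\xi$. Consequently, $B:=-\xi$ and $a:=-\theta_g(\xi)$ satisfy (4). An S-multiplier for these data is a linear minorant of $\theta_g$ which is exact at $\xi$. As $\xi$ is arbitrary, 4 follows.

Assume 3. Taking $B=\mathrm{Id}$ and varying $a$, we get $\partial\theta_g(0)\subseteq\Lambda(g)$. If $\theta_g$ is differentiable at $\xi$, homogeneity gives $\nabla\theta_g(\xi)\in\partial\theta_g(0)$ and $\langle\nabla\theta_g(\xi),\xi\rangle=\theta_g(\xi)$. Thus $\theta_g$ equals the support function of the compact set $\Lambda(g)$ almost everywhere, and hence everywhere. This proves 4.

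Finally, 4 implies $\theta_g(Mv-u)\le\theta_g(Mv)+\theta_g(-u)=\langle g,v\rangle$ on $D$, which is 5. Applying 5 to the sum of two points of $\Gamma$ shows that $\theta_g$ is subadditive, which gives 4. □

Being qualified therefore means that $g$ belongs to the closed convex cone
$$G=G(M,K):=\{g\in\mathbb R^r\mid\theta_g\text{ is convex}\}.$$
For $g\in G$ one may even add a closed convex control constraint $x\in U$. Indeed, (4) then holds for $d\in T_U(\bar x)$, and the convex sum rule provides $p\in\Lambda(g)$ with $B^Tp-a\in N_U(\bar x)$.

### 3.1. Polyhedral feasible sets

In this subsection $K$ is polyhedral. For a face $E$ of $K$, put $E^\triangle:=K^+\cap E^\perp$. The set $\Gamma$ is the union of the $r$-dimensional cones $E\times E^\triangle$, and their images under $\pi$ are the cells of a complete fan. On the cell of $E$, the function $\theta_g$ is linear. Its gradient is the unique solution $p_E$ of the adjoint system
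$$p_E\in\operatorname{span}E,\qquad g-M^Tp_E\in E^\perp.$$
As in [8, Theorem 4.1], only one half of the sign conditions has to be checked.

**Proposition 3.2 (face test).** One has $g\in G$ if and only if $p_E\in K$ for all faces $E$. This is also equivalent to $g-M^Tp_E\in K^+$ for all faces $E$.

P r o o f. If $\theta_g$ is convex, then every $p_E$ lies in $\Lambda(g)$ by (3).

Conversely, a continuous piecewise linear function on a complete fan is convex if it is convex across every wall. The walls separate the cells of faces $E\subset E'$ with $\dim E'=\dim E+1$. Convexity across such a wall is equivalent to each of the conditions
$$c_{p_{E'}}\ge0\text{ on }E\times E^\triangle,\qquad c_{p_E}\ge0\text{ on }E'\times E'^\triangle.$$
On these cones, the two functionals equal $\langle p_{E'},u\rangle$ and $\langle g-M^Tp_E,v\rangle$, respectively. □

For $K=\mathbb R^n_+$, the first test reads $(M_{JJ}^T)^{-1}g_J\ge0$ for all $J$. This is the $n$-step condition of [15] for $M^T$, with all strict inequalities relaxed.

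The counterexamples in the proof of Theorem 3.1 have a single control. We show next that, as a rule, there are also counterexamples in which only one control direction is missing.

Choose irredundant generators $v_i$, $u_j$ with
$$K=\operatorname{lin}K+\operatorname{cone}\{v_i\},\qquad K^+=\operatorname{lin}K^++\operatorname{cone}\{u_j\}.$$
Call $(v_i,u_j)$ a *conflicting pair* if $\langle v_i,u_j\rangle>0$. Every face of $D$ is the product of a face of $K$ and a face of $K^+$. Hence it lies in $\Gamma$ if and only if it contains no conflicting pair. For $p\in\Lambda(g)$ we consider the face
$$D_p:=\{y\in D\mid c_p(y)=0\}.$$

**Lemma 3.3.** If $\Lambda(g)\ne\emptyset$ and $D_p\subseteq\Gamma$ for all $p\in\Lambda(g)$, then $g\in G$.

P r o o f. For each $\xi$, the linear program
$$\min\{\langle g,v\rangle\mid(v,u)\in D,\ \pi(v,u)=\xi\}$$
is feasible, and so is its dual $\max\{\langle p,\xi\rangle\mid p\in\Lambda(g)\}$. An optimal pair $y,p$ satisfies $y\in D_p\subseteq\Gamma$. Thus the optimal value is $\theta_g(\xi)$, and $\theta_g$ is the support function of $\Lambda(g)$. □

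**Theorem 3.4 (one missing control).** Let $K$ be polyhedral. There is a finite union $\mathcal Z$ of hyperplanes, depending only on $M$ and $K$, such that for each $g\notin\mathcal Z$ exactly one of the following holds.

1. $\Lambda(g)=\emptyset$, so that $(\bar x,\bar w)$ is S-stationary for no parametrization.
2. $f_0$ is qualified at $\bar w$.
3. $\Lambda(g)\neq\emptyset$, and for some parametrization with $\operatorname{rank}B=r-1$ the point $(\bar x,\bar w)$ is a local solution to (2) which is not S-stationary.

P r o o f. For each face of $D$ on whose span $\pi$ is not injective, choose a nonzero vector $(v,Mv)$ in that span. Let $\mathcal Z$ be the union of the resulting hyperplanes $\{v\}^\perp$, and let $g\notin\mathcal Z$. Since $c_p(v,Mv)=\langle g,v\rangle$, the mapping $\pi$ is injective on $\operatorname{span}D_p$ for every $p\in\Lambda(g)$.

The three cases exclude each other. Suppose that 1 and 2 fail. By Lemma 3.3, some $D_p$ contains a conflicting pair $(v,u)$. The cone
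$$D':=\operatorname{lin}D+\mathbb R_+(v,0)+\mathbb R_+(0,u)$$
is a face of $D_p$. By injectivity, there is a vector $q$ such that $\langle q,\pi(\cdot)\rangle$ is nonnegative on $D_p$ and vanishes there exactly on $D'$. We have $c_{p-\varepsilon q}=c_p+\varepsilon\langle q,\pi(\cdot)\rangle$. Testing this on the finitely many generators of $D$, we find that $p':=p-\varepsilon q$ lies in $\Lambda(g)$ and satisfies $D_{p'}=D'$ for small $\varepsilon>0$.

Put $W:=\pi(\operatorname{lin}D)$ and $\xi:=\pi(v,u)$. Again by injectivity, there is a hyperplane $X$ which contains $W$ and $\xi$ but not $\pi(v,0)$. There is also $\eta\in W^\perp$ with $\langle\eta,\xi\rangle=1$. Now
$$D'\cap\pi^{-1}(X)=\operatorname{lin}D+\mathbb R_+(v,u),$$
and this cone meets $\Gamma$ only in $\operatorname{lin}D$, because $\langle v,u\rangle>0$.

Thus $\Gamma\cap\pi^{-1}(X)$ is a finite union of cones, each generated by $\operatorname{lin}D$ and by finitely many vectors at which $c_{p'}>0$. For small $\delta>0$ and $\ell:=p'+\delta\eta$, it follows that $c_\ell\ge0$ on $\Gamma\cap\pi^{-1}(X)$. In other words, $\langle\ell,\cdot\rangle\le\theta_g$ on $X$.

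Take $B$ with $\operatorname{Im}B=X$ and set $a:=B^T\ell$. Then (4) holds. Every $\tilde p$ with $B^T\tilde p=a$ satisfies $\langle\tilde p,\xi\rangle=\langle\ell,\xi\rangle$, whence $c_{\tilde p}(v,u)=c_\ell(v,u)=-\delta$. So $\tilde p\notin\Lambda(g)$, and Proposition 2.1 yields 3. □

**Example 3.5.** The exceptional set cannot be omitted. Let $K=\mathbb R^3_+$, $g=(1,1,2)$, and let $M$ have the columns $e_1+e_3$, $e_2+e_3$, $e_3$. Then $g\notin G$, because $\theta_g(Me_1-e_1)=2>\langle g,e_1\rangle$.

The set $\Lambda(g)$ is the pyramid with base $[0,1]^2\times\{0\}$ and apex $e_3$. Denote its support function by $\psi$. At every vertex $p$ of the base one has $D_p\subseteq\Gamma$. As in Lemma 3.3, $\theta_g=\psi$ on the normal cones at these vertices, and therefore on the normal cones of all edges.

Let (4) hold with $\operatorname{rank}B\ge2$. Then $-Bd\mapsto-\langle a,d\rangle$ is a well-defined linear minorant of $\theta_g$ on $\operatorname{Im}B$. The intersection of $\operatorname{Im}B$ with the normal cone of any vertex is generated by vectors from normal cones of edges. Hence this linear function also minorizes $\psi$ on $\operatorname{Im}B$. By the Hahn–Banach theorem, it extends to an S-multiplier. So none of the three cases occurs.

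The conflicting pairs also give a description of the interior of $G$ which does not run through all faces.

**Theorem 3.6 (the interior of $G$).** Let $K$ be polyhedral, and let $O$ be the set of all $g$ satisfying
$$\langle g,v_i-\sigma(Mv_i-u_j)\rangle>0\quad\text{for all conflicting pairs }(v_i,u_j).\tag{5}$$
Then $\operatorname{int}G=\{g\in O\mid\Lambda(g)\ne\emptyset\}$. If this set is nonempty, it equals $O$, and $G$ is given by (5) with nonstrict inequalities.

P r o o f. We have $\Lambda(g)\neq\emptyset$ exactly on the polyhedral cone $\mathcal A:=K^++M^TK$. The vectors tested in (5) are nonzero, since $(v_i,u_j)\notin\Gamma$. Hence $\operatorname{int}G\subseteq O\cap\mathcal A$ by Theorem 3.1.

Let $g\in O\cap\mathcal A$ and $p\in\Lambda(g)$. By (3), the value $c_p(v_i,u_j)$ is at least the left-hand side of (5). Therefore $D_p\subseteq\Gamma$, and $g\in G$ by Lemma 3.3. If $g$ were a boundary point of $\mathcal A$, there would be $v\ne0$ with $(v,Mv)\in D$ and $\langle g,v\rangle=0$. Then $(v,Mv)\in D_p\subseteq\Gamma$, which contradicts the injectivity of $\pi$ on $\Gamma$.

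So $O\cap\mathcal A$ is an open subset of $G$. It is also relatively closed in the convex set $O$, and is therefore empty or equal to $O$. In the latter case, $G$ is the closure of $O$. □

### 3.2. Nonpolyhedral cones

Nonzero qualified gradients can exist for nonpolyhedral $K$. For the semidefinite cone with $M=\mathrm{Id}$ and $g$ the unit matrix, $\theta_g$ is the sum of the positive eigenvalues, which is convex. However, the property never persists under all small tilts of the objective.

**Theorem 3.7 (nonpolyhedral cones).** Let (1) be strongly regular at $\bar w=0$, where $C=K$ is a closed convex cone and $F_0(0)=0$. If $G$ has an interior point, then $K$ is polyhedral.

P r o o f. Let $\mathbb B\subseteq G$ be a closed ball with center $\bar g$ and radius $\rho>0$. Let $\mathcal J$ be the bounded set of all matrices $P=\nabla\sigma(\xi)^T$, taken at points where $\sigma$ is differentiable. We will show that $\mathcal J$ is finite.

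For $P\in\mathcal J$ put $Q:=\mathrm{Id}-M^TP$. If $g\in\mathbb B$, then $Pg$ is a gradient of the support function of $\Lambda(g)$, and so an exposed point of $\Lambda(g)$. In particular,
$$P\mathbb B\subseteq K,\qquad Q\mathbb B\subseteq K^+.\tag{6}$$
We have $M^TPQ=Q(\mathrm{Id}-Q)$. For small $h$, relation (6) thus shows that both points $P\bar g\pm PQh$ lie in $\Lambda(\bar g)$. Hence $PQ=0$, that is, $P^TMP^T=P^T$.

The monotonicity of $N_K$ gives $\langle P^Th,(\mathrm{Id}-MP^T)h\rangle\ge0$ for all $h$. Substituting $h=MP^Th_1+(\mathrm{Id}-MP^T)h_2$, we obtain
$$\langle P^Th_1,(\mathrm{Id}-MP^T)h_2\rangle\ge0\quad\forall\,h_1,h_2.$$
This means $P=PMP^T$. It follows that $\ker P^T\subseteq\ker P$, and the two kernels coincide because they have the same dimension. Together with $PQ=0$, we arrive at
$$P=PMP^T,\qquad P^TQ=0.\tag{7}$$

Let $P_1,P_2\in\mathcal J$, and put $\Delta:=P_1-P_2$, $T_1:=P_1^TQ_2$ and $T_2:=P_2^TQ_1$. From (7) we get $T_1=P_1^TM^T\Delta$, $T_2=-P_2^TM^T\Delta$ and $(\mathrm{Id}-P_1M^T)Q_1^T=\mathrm{Id}-P_1M^T$. Consequently,
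$$T_1+T_2=\Delta^TM^T\Delta,\qquad\Delta=P_1MT_1-(\mathrm{Id}-P_1M^T)T_2^T.\tag{8}$$
By (6), $\langle\bar g+h,T_i(\bar g+h')\rangle\ge0$ whenever $\|h\|,\|h'\|\le\rho$. Averaging over $\pm(h,h')$ yields $\langle\bar g,T_i\bar g\rangle\ge\rho^2\|T_i\|$. Now (8) gives
$$\|\Delta\|\le\kappa\,(\|T_1\|+\|T_2\|)\le\kappa\rho^{-2}\|M\|\,\|\bar g\|^2\,\|\Delta\|^2,$$
with $\kappa$ independent of $P_1$ and $P_2$. Distinct elements of $\mathcal J$ are therefore uniformly separated, and $\mathcal J$ is finite.

For $g\in\mathbb B$ we conclude that $\theta_g=\max_{P\in\mathcal J}\langle Pg,\cdot\rangle$. Since $\mathbb B$ contains a basis, $\sigma$ is piecewise linear. The convex cone $K=\sigma(\mathbb R^r)$ is then a finite union of polyhedral cones, and so it is polyhedral. □

## 4. COMPUTING THE QUALIFIED GRADIENTS

### 4.1. Complementarity problems

Let $r=n$ and $K=\mathbb R^n_+$. Strong regularity then means that $M$ is a P-matrix ([17]). We now determine $G$ whether or not it has interior points. We use the fact that every P-matrix maps some strictly positive vector to a strictly positive vector ([4, Section 3.3]).

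For $J\subseteq\{1,\dots,n\}$, let $V_J$ be the space of pairs $(v,u)$ with both members supported in $J$. We write $y_J$ for the projection of $y$ onto $V_J$, and we put $D_J:=D\cap V_J$ and $\Gamma_J:=\Gamma\cap V_J$. Let $\gamma(y)$ be the point of $\Gamma$ with $\pi(\gamma(y))=\pi(y)$. Define
$$y^J:=(e_J,e_J),\qquad b^J:=e_J-\sigma(Me_J-e_J),\qquad d^J:=y^J-\gamma(y^J)=(b^J,Mb^J).$$
Computing $b^J$ requires the solution of one linear complementarity problem.

Call $J$ *invariant* if $M_{ki}=0$ for all $i\in J$ and $k\notin J$. Intersections of invariant sets are invariant.

The following procedure maintains a partition $\mathcal P$ of the indices, a family $\mathcal E$ of former blocks, and the space $R:=\operatorname{span}\{d^J\mid J\in\mathcal E\}$. It starts with the partition into singletons and with $\mathcal E=\emptyset$.

*Step 1.* If there is $y\in D\setminus\{0\}$ with $-y\in R+\operatorname{cone}\{d^J\mid J\in\mathcal P\}$, choose $i$ with $y_{\{i\}}\ne0$. Delete from $M$ the rows and columns of the smallest invariant set containing $i$. Start afresh with the remaining matrix.

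*Step 2.* Otherwise, if there is $\lambda\in\mathbb R_+^{\mathcal P}\setminus\{0\}$ with $\sum_J\lambda_Jd^J\in R$, choose one with minimal support $\mathcal S$. Move the blocks of $\mathcal S$ from $\mathcal P$ to $\mathcal E$, add their union to $\mathcal P$, and return to Step 1.

*Step 3.* If neither step applies, stop.

**Theorem 4.1 (arbitrary P-matrices).** Let $M$ be a P-matrix of order $n$. The procedure stops after computing at most $n^2$ vectors $b^J$. Let $I$ be the set of all deleted indices, and let $\mathcal P$, $\mathcal E$ and $b^J$ belong to the last run, with $b^J$ extended by zeros. Then
$$G(M,\mathbb R^n_+)=\left\{g\ \middle|\ g_I=0,\quad\langle g,b^J\rangle=0\ \ \forall J\in\mathcal E,\quad\langle g,b^J\rangle\ge0\ \ \forall J\in\mathcal P\right\}.\tag{9}$$
The mapping $g\mapsto(\langle g,b^J\rangle)_{J\in\mathcal P}$ is a bijection of this cone onto $\mathbb R^{\mathcal P}_+$. In particular, the cone is simplicial and has dimension $|\mathcal P|$, which may be zero.

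P r o o f. Write $g(v,u):=\langle g,v\rangle$. By Theorem 3.1,
$$g\in G\iff g(y-\gamma(y))\ge0\quad\forall\,y\in D.\tag{10}$$
For $J\in\mathcal P$, let $R_J$ be the span of the $d^L$ with $L\in\mathcal E$ and $L\subseteq J$. We will show that the following properties hold throughout each run.

(a) Every $g\in G$ vanishes on $R$.

(b) $R_J\subseteq V_J$ and $\dim R_J\le|J|-1$ for all $J\in\mathcal P$.

(c) For all $J\in\mathcal P$, the boundary of $D_J+R_J$ in $V_J$ is contained in $\Gamma_J+R_J$.

They hold at the start, because $\Gamma_{\{i\}}$ is the boundary of the quadrant $D_{\{i\}}$.

*A reduction.* Assume (b) and (c), and suppose that Step 1 does not apply. In particular, $R\cap D=\{0\}$. Let $\mathcal T\subseteq\mathcal P$ contain the support of no $\lambda$ as in Step 2. We claim that for each $y\in D$ there is $\mu\in\mathbb R_+^{\mathcal T}$ such that
$$y':=y-\sum_{J\in\mathcal T}\mu_Jd^J\in D+R,\qquad y'_J\in\Gamma_J+R_J\quad\forall J\in\mathcal T.\tag{11}$$

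The vectors $\mu\ge 0$ satisfying the first relation form a polyhedron containing $0$. A recession direction $\mu$ satisfies $-\sum\mu_Jd^J\in D+R$. Since Step 1 does not apply, $\sum\mu_Jd^J\in R$, and so $\mu=0$. We may therefore maximize $\sum\mu_J$ over this polyhedron.

If at a maximizer some $y'_J$ with $J\in\mathcal T$ were interior to $D_J+R_J$, then
$$y'-\varepsilon d^J=y'-\varepsilon y^J+\varepsilon\gamma(y^J)\in D+R$$
for small $\varepsilon>0$. This contradicts maximality. Hence (c) gives (11).

*Step 2 preserves* (a)–(c). Let $U$ be the union of the blocks in $\mathcal S$. In this part, $R$ and $\mathcal P$ refer to the situation before the step, and $R_U$ is the space attached to the new block.

For $g\in G$, the numbers $g(d^J)$ are nonnegative by (10), and $\sum\lambda_Jg(d^J)=0$. So they vanish for $J\in\mathcal S$, which proves (a).

For $L\in\mathcal P\setminus\mathcal S$ we have
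$$\sum_{J\in\mathcal S}\lambda_J\gamma(y^J)_L=-\Big(\sum_{J\in\mathcal S}\lambda_Jd^J\Big)_L\in R_L\cap D=\{0\}.$$
All summands on the left are nonnegative. Thus $d^J\in V_U$ for every $J\in\mathcal S$, and $\sum\lambda_Jd^J\in\sum_{J\in\mathcal S}R_J$. It follows that $R_U\subseteq V_U$ and
$$\dim R_U\le\sum_{J\in\mathcal S}(|J|-1)+|\mathcal S|-1=|U|-1.$$
This proves (b).

Let $y$ be a boundary point of $D_U+R_U$. After a shift along $R_U$, we may assume $y\in D_U$. A supporting hyperplane provides $\nu\in D_U\setminus\{0\}$ orthogonal to $R_U$ and to $y$. The family $\mathcal T:=\{J\in\mathcal S\mid\nu_J=0\}$ is a proper part of $\mathcal S$. By the minimality of $\mathcal S$, we can apply (11). The resulting $y'$ lies in $y+R_U$, so
$$\sum_{J\in\mathcal S}\langle\nu_J,y'_J\rangle=0.$$
Each summand is nonnegative, because $y'_J\in D_J+R_J$. Hence, for $J\in\mathcal S\setminus\mathcal T$, the point $y'_J$ lies on the boundary of $D_J+R_J$, and thus in $\Gamma_J+R_J$. For $J\in\mathcal T$ the latter holds by (11). Therefore $y\in\Gamma_U+R_U$, which proves (c).

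*Step 2 merges at least two blocks.* Suppose that $\mathcal S=\{J\}$. By the preceding part, $d^J\in R_J$ and $\gamma(y^J)\in\Gamma_J$. On $V_J$ consider $\pi_J(v,u):=M_{JJ}v_J-u_J$. This mapping vanishes on $R_J$. As $M_{JJ}$ is a P-matrix, $\pi_J$ is injective on $\Gamma_J$ and vanishes at some interior point $h$ of $D_J$.

Since $R\cap D=\{0\}$, we have $-h\notin D_J+R_J$. So $y^J-th$ is a boundary point of $D_J+R_J$ for some $t>0$. By (c), it lies in $\gamma'+R_J$ for some $\gamma'\in\Gamma_J$. Applying $\pi_J$ gives $\gamma'=\gamma(y^J)$. Then $th\in d^J+R_J=R_J$, a contradiction.

Consequently, a run with $m\ge1$ indices creates at most $2m-1$ blocks. The number $m$ decreases from run to run, and $\sum_{m=1}^n(2m-1)=n^2$.

*Step 1 is correct.* Let $y$ and $i$ be as in Step 1, let $g\in G$, and take $p$ in the relative interior of $\Lambda(g)$. By (a) and (10), $c_p(y)=g(y)\le0$, so $y\in D_p$. Since $\theta_g$ is the support function of $\Lambda(g)$, the set
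$$Y:=\pi(D_p\cap\Gamma)=\{\xi\mid\theta_g(\xi)=\langle p,\xi\rangle\}$$
is a subspace.

Suppose that $D_p$ contains exactly one of the vectors $(e_k,0)$, $(0,e_k)$, and call it $y'$. Then $-\pi(y')=\pi(y'')$ for some $y''\in D_p\cap\Gamma$. The sum $y'+y''$ is a nonzero point of $\Gamma\cap\ker\pi$, which is impossible. Hence $D_p=D_J$ for some index set $J\ni i$.

The space $Y=\pi(\Gamma_J)$ has dimension $|J|$ and contains $e_k$ and $Me_k$ for all $k\in J$. So $J$ is invariant. From $D_p=D_J$ we get $p_J=0$ and $g_J=(M^Tp)_J=0$. Thus every $g\in G$ vanishes on the set deleted in Step 1.

Let $L$ be the complement of that set. By invariance, $\sigma(\xi)_L$ is the solution of the complementarity problem with data $M_{LL}$ and $\xi_L$. A vector $g$ supported in $L$ therefore belongs to $G$ if and only if $g_L\in G(M_{LL},\mathbb R_+^L)$.

*The last run.* By the preceding part, we may assume that no index was deleted. At Step 3, (11) applies with $\mathcal T=\mathcal P$ and gives $y'\in\Gamma+R$. Since $\pi(y')=\pi(y)$, this means $y'\in\gamma(y)+R$. Hence
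$$y-\gamma(y)\in R+\operatorname{cone}\{d^J\mid J\in\mathcal P\}\quad\forall\,y\in D.\tag{12}$$
Together with (a) and (10), this proves (9).

The left-hand sides in (12) include all points of $D\cap\ker\pi$. These span the $n$-dimensional space $\ker\pi$, because it contains a strictly positive vector. By (b), $\dim R\le n-|\mathcal P|$. So the $d^J$ with $J\in\mathcal P$ form a basis of $\ker\pi/R$, and the remaining assertions follow. □

**Corollary 4.2.** For almost every P-matrix $M$, either $G=\{0\}$, or $G$ is the $n$-dimensional cone $\{g\mid\langle g,b^{\{i\}}\rangle\ge0,\ i=1,\dots,n\}$.

P r o o f. If $M$ is irreducible, Step 1 can only delete all indices. If the $b^{\{i\}}$ are linearly independent, Step 2 cannot apply. Irreducibility is generic, so it remains to show that independence is generic as well.

The vector $b:=b^{\{i\}}$ is nonzero and satisfies $b_k(Mb)_k=0$ for $k\ne i$. It is therefore a nonzero multiple of $M_{J_iJ_i}^{-1}e_i$, extended by zeros, for some $J_i\ni i$. For each of the finitely many choices of $J_1,\dots,J_n$, the determinant of these $n$ vectors is a rational function of $M$. It equals $1$ at $M=\mathrm{Id}$, so its zero set is negligible. □

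**Example 4.3.** If $M$ is a P-matrix with nonpositive off-diagonal entries, then $b^{\{i\}}$ is a positive multiple of $e_i$, and $G=\mathbb R^n_+$. For such discrete obstacle problems, the sign condition behind the result of [12] is thus also necessary for an objective to be qualified.

Next, let $n=3$ and $Me_i=e_i+\tau e_{i+1}$, with cyclic indices and $0\le\tau<2$. This matrix is positive definite, and $b^{\{i\}}=e_i-\tau e_{i+1}$.

- For $\tau<1$ the procedure stops at once, and $G=\{g\mid g_i\ge\tau g_{i+1}\ \forall i\}$.
- For $\tau=1$, Step 2 merges the three indices, and $G=\mathbb R_+(1,1,1)$.
- For $\tau>1$, the sum of the $d^{\{i\}}$ is strictly negative, and $G=\{0\}$. No objective with a nonzero gradient is qualified.

### 4.2. Convex inequality constraints

We finally turn to the setting of [8, Section 4]. The MPEC is
$$\min_{x,z}\{f(x,z)\mid0\in F(x,z)+N_C(z)\},\qquad C=\{z\in\mathbb R^t\mid A(z)\le0\},\tag{13}$$
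where $A$ is twice continuously differentiable with convex components. Let $(\bar x,\bar z)$ be feasible with $A(\bar z)=0$, and let $\nabla A(\bar z)$ be surjective. Denote the Lagrange multiplier by $\bar\lambda$. Let $A_+$ and $A_0$ consist of the rows of $\nabla A(\bar z)$ with $\bar\lambda_j>0$ and $\bar\lambda_j=0$, respectively, and let $n$ be the number of rows of $A_0$.

We assume the strong second-order sufficient condition, namely that
$$H:=\nabla_zF(\bar x,\bar z)+\sum_j\bar\lambda_j\nabla^2A_j(\bar z)$$
is positive definite on $\ker A_+$. With a basis matrix $Z$ of $\ker A_+$, put
$$T:=Z(Z^THZ)^{-1}Z^T,\qquad\widetilde M:=A_0TA_0^T,\qquad\tilde g:=-A_0T^T\nabla_zf(\bar x,\bar z).$$
Parametrizations again leave $F(\bar x,\cdot)$, $f(\bar x,\cdot)$ and $C$ unchanged. S-stationarity is understood as in [8, (28)–(33)].

**Theorem 4.4 (convex inequality constraints).** Under these assumptions, local optimality of $(\bar x,\bar z)$ in (13) implies S-stationarity for all parametrizations if and only if $\tilde g\in G(\widetilde M,\mathbb R^n_+)$. For rational $\widetilde M$ and $\tilde g$, this can be decided in polynomial time.

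P r o o f. As in [8], pass to the enhanced generalized equation in $w=(z,\lambda)$. It is strongly regular and has a polyhedral constraint set. Its data are
$$M=\begin{bmatrix}H&\nabla A(\bar z)^T\\-\nabla A(\bar z)&0\end{bmatrix},\qquad g=\begin{bmatrix}\nabla_zf(\bar x,\bar z)\\0\end{bmatrix},\qquad K=\{(h,l_+,l_0)\mid l_0\ge0\}.$$
Local solutions of the two problems correspond to each other, since the multiplier depends continuously on $(x,z)$. The substitution $p=(-v^*,w^*)$ turns Proposition 2.1(2) into the S-stationarity system of [8].

The only difference from Theorem 3.1 is that $\operatorname{Im}B$ must now lie in $\mathbb R^t\times\{0\}$. We show that this is no restriction. Let $W:=\pi(\operatorname{lin}D)$. The function $\theta_g$ is linear on $W$, and
$$\theta_g(\xi+\omega)=\theta_g(\xi)+\theta_g(\omega),\qquad\langle p,\omega\rangle=\theta_g(\omega)$$
for all $\xi$, all $\omega\in W$ and all $p\in\Lambda(g)$. Let $\operatorname{Im}B'\subseteq W$, and define $a'$ by $\langle a',d\rangle=\theta_g(B'd)$. Replacing $(a,B)$ by $(a+a',B+B')$ then affects neither (4) nor S-stationarity. The surjectivity of $\nabla A(\bar z)$ implies that $W+(\mathbb R^t\times\{0\})$ is the whole space. So every $B$ can be brought to the required form, and the property in question is equivalent to the convexity of $\theta_g$. For the same reason, it suffices to test convexity on $\mathbb R^t\times\{0\}$.

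The solution $\sigma(\xi,0)=(h,l_+,l_0)$ satisfies
$$h=T(\xi-A_0^Tl_0),\qquad0\le l_0\perp\widetilde Ml_0-A_0T\xi\ge0.$$
The matrix $\widetilde M$ is positive definite, because $Z^TA_0^T$ is injective. With $\tilde\sigma$ denoting its solution mapping, we obtain
$$\theta_g(\xi,0)=\langle\nabla_zf(\bar x,\bar z),T\xi\rangle+\langle\tilde g,\tilde\sigma(A_0T\xi)\rangle.$$
As $A_0T$ is surjective, this function is convex exactly when $\tilde g\in G(\widetilde M,\mathbb R^n_+)$.

All principal submatrices of $\widetilde M$ are positive definite, so each $b^J$ in Theorem 4.1 can be computed in polynomial time ([10]). The tests in Steps 1 and 2 are linear programs. A $\lambda$ of minimal support is obtained as a vertex of $\{\lambda\ge0\mid\sum\lambda_J=1,\ \sum\lambda_Jd^J\in R\}$. It remains to insert $\tilde g$ into (9). □
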